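# Identification of Conditional Average Partial Causal Effects via Instrumental Variable: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional average partial causal effect (CAPCE) describes how the effect of a continuous treatment varies with covariates. The main theorem of Kawakami, Kuroki and Tian (2024) asserts that CAPCE solves an integral equation and is thereby identified from $\mathbb P(X,\boldsymbol W|Z)$ and $\mathbb P(Y|Z)$. In this paper, we derive the equation from one conditioning step and one integration by parts. The same two steps show that CAPCE is identified from $\mathbb P(X|Z,\boldsymbol W)$ and $\mathbb P(Y|Z,\boldsymbol W)$. The theorem cannot be proved exactly as printed: the equation needs a tacit integrability condition, and the claim of identification from $\mathbb P(X,\boldsymbol W|Z)$ and $\mathbb P(Y|Z)$ is false. We give counterexamples for both points and the completeness condition that restores the claim.

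## 1 Introduction

An instrumental variable (IV) $Z$ makes it possible to learn the effect of a treatment $X$ on an outcome $Y$ despite unmeasured confounding. For a continuous treatment, a natural target is the mean slope $\mathbb E[\partial_xY_x]$ of the potential outcome, which Wong (2022) identified through an integral equation. Kawakami, Kuroki and Tian (2024), hereafter KKT, studied its conditional version given covariates $\boldsymbol W$, the *conditional average partial causal effect (CAPCE)*. Their Theorem 3.1 makes two claims: CAPCE solves an integral equation built from $\mathbb P(X,\boldsymbol W|Z)$ and $\mathbb P(Y|Z)$, and these two distributions determine CAPCE.

In this paper, we simplify the proof by averaging before doing any calculus. Subtracting the potential outcome at a reference treatment removes the confounder and leaves an ordinary regression identity. One integration by parts for a nonrandom function then gives the equation and also decides when its solution is unique.

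We do not prove the theorem as printed, because it is not true. We prove the first claim in full, under a local integrability condition that KKT use without listing and that cannot be omitted. We disprove the second claim. We then prove identification in two corrected forms: from the distributions conditional on $\boldsymbol W$ under KKT's completeness assumption, and from KKT's two distributions under a joint completeness assumption, which we show to be necessary.

## 2 Notation and Background

Capital letters denote variables, lowercase letters their values, and $\mathfrak p$ a density. The domain $\Omega_X$ is an interval, bounded or not, which we take to be open since its endpoints carry no mass. An integral over $\Omega_X$ is the limit of integrals over compact subintervals. This agrees with the Lebesgue integral whenever the latter exists.

**Instrumental Variable (IV) Model with Covariates.** The structural causal model (SCM) $\mathcal M_{IV}$ of KKT is

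$$
\begin{gathered}
Z:=f_Z(\boldsymbol u_Z),\qquad \boldsymbol W:=f_{\boldsymbol W}(\boldsymbol H,\boldsymbol u_{\boldsymbol W}),\\
X:=f_X(Z,\boldsymbol W,\boldsymbol H,\boldsymbol u_X),\qquad Y:=f_Y(X,\boldsymbol W,\boldsymbol H,\boldsymbol u_Y).
\end{gathered}\tag{1}
$$

The unmeasured confounder $\boldsymbol H$ and the four noise terms are mutually independent, and $\boldsymbol W\in\mathbb R^d$ has a density $\mathfrak p(\boldsymbol w)$. The potential outcomes are $Y_x=f_Y(x,\boldsymbol W,\boldsymbol H,\boldsymbol u_Y)$ and $X_z=f_X(z,\boldsymbol W,\boldsymbol H,\boldsymbol u_X)$.

We write $\mathbb E_{z,\boldsymbol w}$ and $\mathbb P_{z,\boldsymbol w}$ for conditioning on $Z=z,\boldsymbol W=\boldsymbol w$. We use the versions supplied by (1): draw $\boldsymbol H$ from its law given $\boldsymbol W=\boldsymbol w$, draw $\boldsymbol u_X$ and $\boldsymbol u_Y$ independently, and evaluate $X$ and $Y$ at $(z,\boldsymbol w)$. Since $Z$ is independent of $\boldsymbol W$, averaging $\mathbb E_{z,\boldsymbol w}$ against $\mathfrak p(\boldsymbol w)$ gives $\mathbb E[\,\cdot\,|Z=z]$. As in KKT, conditional distributions are regarded as known at every value of the conditioning variables.

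**Related work.** Newey and Powell (2003) identified a structural function from a conditional moment equation and completeness. Our identity (5) below is their equation with a free intercept depending on $\boldsymbol w$. Florens, Racine and Centorrino (2018) treated the derivative of such a function as the unknown of the inverse problem.

Wong (2022) worked without covariates, under an uncorrelatedness condition more general than separability. He derived his equation by Gaussian smoothing of a delta function and two error estimates, and proved uniqueness by a further integration by parts. His arXiv version also reports a derivation by W. Su that starts from the kernel and avoids second derivatives. We know Su's argument only from that description. KKT adapted the delta-function argument to covariates. Our integration by parts (6) is the one in Wong's uniqueness step. Our observation is that, under separability, this step also yields the equation.

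The difficulty of recovering a regression from two separate conditional distributions is well known (Cross and Manski, 2002). In linear two-sample IV models it appears as the need for at least as many instruments as regressors (see, e.g., Schur et al., 2026). We are not aware of an earlier counterexample to KKT's theorem.

## 3 Identification of CAPCE

We first define the target and the class in which solutions are sought.

**Definition 1 (CAPCE; KKT).** $g(x,\boldsymbol w):=\mathbb E[\partial_xY_x|\boldsymbol W=\boldsymbol w]$.

**Definition 2 (Admissibility).** A measurable function $h(x,\boldsymbol w)$ is *admissible* if it is bounded and is absolutely continuous in $x$ on compact subintervals of $\Omega_X$.

Solutions are sought among the derivatives $\partial_xh$ of admissible functions, and uniqueness is meant almost everywhere (a.e.). The next two assumptions are those of KKT.

**Assumption 3.1.** Given $\boldsymbol W=\boldsymbol w$:

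1. The mean of $X_z$ varies with $z$.
2. $Y_x$ is bounded, and is differentiable in $x$.
3. $X_z$ has a density, bounded uniformly in $(x,z,\boldsymbol w)$.
4. The laws of $X$ are complete: if $\mathbb E_{z,\boldsymbol w}[\varphi(X)]=0$ for all $z$, then $\varphi=0$ a.e. on $\Omega_X$.

We read the second condition as a uniform bound. Appendix A.2 covers weaker readings and unbounded outcomes. Our proof uses neither the first condition nor the bound in the third.

**Assumption 3.2 (Separability on $X$).**

$$
f_Y(X,\boldsymbol W,\boldsymbol H,\boldsymbol u_Y)=f_Y^1(X,\boldsymbol W,\boldsymbol u_Y)+f_Y^2(\boldsymbol W,\boldsymbol H,\boldsymbol u_Y).\tag{2}
$$

KKT exchange expectation with integration of $\partial_xY_x$, both in their introduction and in their proof. We state the usual condition for doing so, and need it only locally. Appendix A.3 shows that the equation can fail without it.

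**Assumption 3.3 (Local integrability).** $\int_a^b\mathbb E\big[|\partial_xY_x|\,\big|\,\boldsymbol w\big]dx<\infty$ for all $\boldsymbol w$ and all $[a,b]\subset\Omega_X$.

The last assumption is not in KKT and is used only in part (iii) below.

**Assumption 3.4 (Joint completeness).** If $h$ is admissible and $\mathbb E[h(X,\boldsymbol W)|Z=z]$ is constant in $z$, then $\partial_xh=0$ a.e. with respect to $dx\,\mathfrak p(\boldsymbol w)d\boldsymbol w$.

Fix any $z_0$ and set

$$
\begin{aligned}
K(z,x,\boldsymbol w)&=\mathbb P_{z,\boldsymbol w}(X\le x)-\mathbb P_{z_0,\boldsymbol w}(X\le x),\\
k(z,x,\boldsymbol w)&=\mathfrak p(\boldsymbol w)K(z,x,\boldsymbol w).
\end{aligned}
$$

Thus $k$ is KKT's kernel $\mathfrak p(X\le x,\boldsymbol W=\boldsymbol w|Z=z)-\mathfrak p(X\le x,\boldsymbol W=\boldsymbol w|Z=z_0)$.

**Theorem 3.1 (Identification of CAPCE).** *Let $\mathcal M_{IV}$ satisfy Assumptions 3.1–3.3.*

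*(i) For all $z$ and $\boldsymbol w$, CAPCE satisfies*

$$
\mathbb E_{z_0,\boldsymbol w}[Y]-\mathbb E_{z,\boldsymbol w}[Y]=\int_{\Omega_X}K(z,x,\boldsymbol w)\,g(x,\boldsymbol w)\,dx,\tag{3}
$$

$$
\mathbb E[Y|Z=z_0]-\mathbb E[Y|Z=z]=\int_{\Omega_{\boldsymbol W}}\int_{\Omega_X}k(z,x,\boldsymbol w)\,g(x,\boldsymbol w)\,dx\,d\boldsymbol w.\tag{4}
$$

*(ii) It is the unique solution of (3), so it is identified from $\mathbb P(X|Z,\boldsymbol W)$ and $\mathbb P(Y|Z,\boldsymbol W)$.*

*(iii) Under Assumption 3.4, it is the unique solution of (4), so it is identified from $\mathbb P(X,\boldsymbol W|Z)$ and $\mathbb P(Y|Z)$.*

The proof is in Appendix A.1.

**Remark:** Equation (4) is the equation of KKT's Theorem 3.1. Equation (3) with part (ii) is the conclusion of their Theorem 3.1′. Without covariates, (3) and (4) coincide and Assumption 3.4 is not needed.

The proof uses no delta functions, smoothing, second derivatives or counterfactual treatments. One can also avoid delta functions by integrating $\partial_xY_x$ from $X_z$ to $X_{z_0}$ for each subject. That route requires the independence of $\mathbb 1\{X_z\le x\}$ and $\partial_xY_x$ given $\boldsymbol w$, and Fubini's theorem over all of $\Omega_X$. It then still needs a separate argument for uniqueness. In our proof, one formula serves both purposes.

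## 4 Non-identification of CAPCE

In this section, we show that Assumption 3.4 cannot be removed from Theorem 3.1(iii). The proofs are in Appendix B.

**SCM Settings.** Let $H_1,u_W,u_Y$ be uniform on $[-1,1]$ and let $Z,H_2,u_X$ be standard normal, all independent. With $\boldsymbol H=(H_1,H_2)$, define two models, one for each sign:

$$
W:=H_1+u_W,\qquad X:=Z+W^2+H_2+u_X,\qquad Y^{\pm}:=\pm W\sin X+\tanh H_2+u_Y.
$$

**Theorem 4.1 (Counterexample).** *Both models satisfy Assumptions 3.1–3.3, and they have the same $\mathbb P(X,W|Z)$ and $\mathbb P(Y|Z)$. Their CAPCEs are $w\cos x$ and $-w\cos x$.*

**Remark:** KKT's uniqueness argument treats each $\boldsymbol w$ separately, which is appropriate for (3). Equation (4) retains only an average over $\boldsymbol w$, in which effects of opposite sign can cancel.

The next result shows that every failure of joint completeness produces such an example.

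**Theorem 4.2 (Necessity of joint completeness).** *Fix the mechanisms generating $Z,\boldsymbol W,X$, and suppose an admissible $h$ violates Assumption 3.4. Then there are two bounded outcome equations satisfying Assumptions 3.2 and 3.3 that give the same $\mathbb P(Y|Z)$, with CAPCEs $0$ and $c\,\partial_xh$ for some $c>0$. In both, $Y_x$ is locally absolutely continuous in $x$ and is differentiable wherever $h$ is.*

The proof of Theorem 3.1 uses differentiability of $Y_x$ only through absolute continuity. With differentiability understood in that sense, Assumption 3.4 is necessary and sufficient for KKT's two distributions to identify CAPCE for all outcome equations. The assumption can hold with a scalar instrument (Appendix B.4), but it fails whenever the instrument enters additively.

**Theorem 4.3 (Additive instruments).** *Suppose $d\ge1$ and $X=r(Z)+V$, where $V$ is a function of $(\boldsymbol W,\boldsymbol H,\boldsymbol u_X)$. Then Assumption 3.4 is violated by an $h$ that is smooth in $x$.*

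**Remark:** KKT's simulation design has this form, with $r(z)=z$, bounded variables and $\mathbb E[W]=0$. There $\mathbb E[XW|Z=z]$ is constant in $z$, so adding a multiple of $w$ to $g$ leaves (4) unchanged. This concerns the population equation; we have not rerun their experiments. Their consistency theorems for the sieve and parametric estimators assume uniqueness separately (their Assumptions B.1 and D.1), so our examples do not contradict those theorems.

## 5 Conclusion

The integral equation for CAPCE is a regression identity rewritten by integration by parts. This gives a short proof of the equation and shows what it identifies. Completeness within each covariate stratum suffices when the outcome is observed together with the covariates. When the outcome is observed only with the instrument, joint completeness is required.

## Appendix A: Proof of Theorem 3.1 and Its Regularity Conditions

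### A.1 Proof of Theorem 3.1

We use the fundamental theorem of calculus in the following form: if $f$ is differentiable at every point of $[a,b]$ and $f'$ is integrable there, then $f(b)-f(a)=\int_a^bf'$ (Rudin, 1987, Theorem 7.21).

*Proof.* Fix $x_0\in\Omega_X$ and let $m(x,\boldsymbol w)=\mathbb E[Y_x-Y_{x_0}|\boldsymbol w]$. By Assumption 3.3, the fundamental theorem and Fubini's theorem, $m(x,\boldsymbol w)=\int_{x_0}^xg(t,\boldsymbol w)dt$. So $m$ is admissible and $\partial_xm=g$ a.e.

By (2), the difference $Y-Y_{x_0}=f_Y^1(X,\boldsymbol W,\boldsymbol u_Y)-f_Y^1(x_0,\boldsymbol W,\boldsymbol u_Y)$ is a function of $(X,\boldsymbol W,\boldsymbol u_Y)$ alone. Under $\mathbb P_{z,\boldsymbol w}$, the noise $\boldsymbol u_Y$ is independent of $X$, and the law of $Y_{x_0}$ does not depend on $z$. Hence

$$
\mathbb E_{z,\boldsymbol w}[Y]=\mathbb E_{z,\boldsymbol w}[m(X,\boldsymbol w)]+\mathbb E[Y_{x_0}|\boldsymbol w].\tag{5}
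$$

The kernel $K$ is an integral in $x$ of $\mathfrak p(x|z,\boldsymbol w)-\mathfrak p(x|z_0,\boldsymbol w)$ and tends to zero at both ends of $\Omega_X$. An admissible $h$ is bounded, so integration by parts has no boundary terms:

$$
\int_{\Omega_X}K\,\partial_xh\,dx=\mathbb E_{z_0,\boldsymbol w}[h(X,\boldsymbol w)]-\mathbb E_{z,\boldsymbol w}[h(X,\boldsymbol w)].\tag{6}
$$

(i) Taking $h=m$ in (6) and using (5) gives (3). Averaging over $\boldsymbol w$ gives (4).

(ii) If $\partial_xh$ also solves (3), then (6) shows that $\mathbb E_{z,\boldsymbol w}[(h-m)(X,\boldsymbol w)]$ equals some $c(\boldsymbol w)$ for all $z$. Completeness gives $h-m=c(\boldsymbol w)$, so $\partial_xh=g$ a.e.

(iii) If $\partial_xh$ also solves (4), then (6), averaged over $\boldsymbol w$, shows that $\mathbb E[(h-m)(X,\boldsymbol W)|Z=z]$ is constant. Assumption 3.4 gives $\partial_xh=g$ a.e. ∎

### A.2 Unbounded outcomes

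Boundedness can be replaced by integrability.

**Lemma A.1.** *Omit boundedness from Assumption 3.1. Suppose that $Y$ and one $Y_{x_0}$ are integrable given $(z,\boldsymbol w)$ and given $z$, and that the integrals in (3) and (4) converge absolutely. Then Theorem 3.1 holds, with "bounded" in Definition 2 replaced by the same conditions on $h(X,\boldsymbol W)$ and $\partial_xh$.*

*Proof.* The variable $m(X,\boldsymbol W)$ is the conditional mean of $Y-Y_{x_0}$ given $(Z,X,\boldsymbol W)$, so $m$ is admissible in the new sense and (5) still holds. For (6), apply the bounded case to $h_n=\max\{-n,\min\{h,n\}\}$, whose derivative is $\mathbb 1\{|h|<n\}\partial_xh$ a.e. Let $n\to\infty$, using dominated convergence on both sides. The rest of the proof is unchanged. ∎

### A.3 The role of Assumption 3.3

**Lemma A.2.** *There is a model satisfying Assumptions 3.1 and 3.2 in which CAPCE exists everywhere but (4) fails.*

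*Proof.* Generate $Z,W,X$ as in Section 4. Appendix B.1 verifies conditions 1, 3 and 4 of Assumption 3.1 for these variables.

Let $C$ be the Cantor function, extended by constants to $\mathbb R$. For $n\ge0$, let $G_n$ be the union of the open middle thirds of the $2^n$ intervals at stage $n$ of the Cantor construction. The sets $G_n$ are disjoint. Choose a smooth nondecreasing $C_n$ with $C_n(0)=0$ whose derivative vanishes outside $G_n$ and which rises by $2^{-n}$ across each component of $G_n$. Then $|C_n-C|\le2^{-n}$.

Let $\boldsymbol u_Y$ generate an integer $N$ with $\mathbb P(N=n)=2^{-n}$ for $n\ge1$, and an independent $\varepsilon$ uniform on $[-1,1]$. Set

$$
Y_x=C_0(x)+2^N\{C_N(x)-C_{N-1}(x)\}+\varepsilon.
$$

This outcome is separable, smooth in $x$ and bounded by $5$. Telescoping gives $\mathbb E[Y_x|w]=C(x)$. At each $x$, at most one $C_n'(x)$ is nonzero. Hence $\partial_xY_x$ is integrable and $g(x,w)=\lim_nC_n'(x)=0$.

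The right side of (4) therefore vanishes. The left side does not, because $\mathbb E[Y|Z=z]=\mathbb E[C(z+W^2+H_2+u_X)]$ tends to $0$ as $z\to-\infty$ and to $1$ as $z\to\infty$. ∎

## Appendix B: Proofs of the Non-identification Results

### B.1 Proof of Theorem 4.1

*Proof.* Both outcomes are separable and smooth, with $|Y_x^\pm|\le4$ and $|\partial_xY_x^\pm|\le2$. Given $(z,w)$, the treatment is normal with mean $z+w^2$ and variance $2$. This gives conditions 1 and 3 of Assumption 3.1. If $\mathbb E_{z,w}[\varphi(X)]=0$ for all $z$, then

$$
\int_{\mathbb R}\varphi(x)e^{-x^2/4}e^{tx}dx=0\quad\text{for all }t\in\mathbb R.
$$

Uniqueness of the two-sided Laplace transform gives $\varphi=0$ a.e., which is condition 4.

The two models share $(Z,W,X)$. The map $(H_1,u_W)\mapsto(-H_1,-u_W)$ preserves the law of the exogenous variables, fixes $Z$ and $X$, and exchanges $Y^+$ with $Y^-$. So they share $\mathbb P(Y|Z)$ as well. Finally, $\partial_xY_x^\pm=\pm W\cos x$. ∎

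For $d>1$, append independent covariates.

### B.2 Proof of Theorem 4.2

*Proof.* After subtracting a constant and rescaling, we may assume that $|h|\le1/2$ and $\mathbb E[h(X,\boldsymbol W)|Z=z]=0$ for all $z$.

For $|t|\le1/2$, the density $(1+ty)/2$ on $[-1,1]$ has mean $t/3$ and distribution function $(y+1)/2+t(y^2-1)/4$. Let $Q(t,u)$ be its quantile function. By implicit differentiation, $Q$ is smooth in $t$ and

$$
\partial_tQ=\frac{1-Q^2}{2(1+tQ)}\in[0,1].
$$

With $u_Y$ uniform on $[0,1]$, consider the two outcome equations

$$
Y:=Q(0,u_Y)\qquad\text{and}\qquad Y:=Q(h(X,\boldsymbol W),u_Y).
$$

Both are bounded and separable. The bound on $\partial_tQ$ gives Assumption 3.3 and the stated regularity in $x$.

Given $Z=z$, the second outcome has density $\{1+y\,\mathbb E[h(X,\boldsymbol W)|Z=z]\}/2=1/2$ on $[-1,1]$, as does the first. Since $\mathbb E[\partial_tQ(t,u_Y)]=\partial_t(t/3)=1/3$, the CAPCEs are $0$ and $\partial_xh/3$. ∎

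### B.3 Proof of Theorem 4.3

*Proof.* Since $\boldsymbol W$ has a density, its domain can be split into three sets of positive probability. The real functions $a(\boldsymbol w)$ that are constant on each set form a three-dimensional space. The equation $\mathbb E[a(\boldsymbol W)e^{iV}]=0$ imposes two real linear conditions, so it has a nonzero solution $a$.

Let $h(x,\boldsymbol w)=a(\boldsymbol w)\sin x$. As $Z$ is independent of $(\boldsymbol W,V)$,

$$
\mathbb E[h(X,\boldsymbol W)|Z=z]=\operatorname{Im}\Big(e^{ir(z)}\,\mathbb E[a(\boldsymbol W)e^{iV}]\Big)=0,
$$

whereas $\partial_xh=a(\boldsymbol w)\cos x$ is nonzero on a set of positive measure. ∎

### B.4 A model satisfying Assumption 3.4

Let $Z$ be exponential, let $W$ be uniform on $(0,1)$, and let $\Omega_X=(0,1)$. Put $\psi_0=0$, and let $\psi_1,\psi_2,\ldots$ enumerate the functions $\cos(j\pi x)\cos(l\pi w)$ with $j\ge1$ and $l\ge0$. Generate $X$ from a uniform $u_X$ by the quantile transform, with

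$$
\mathfrak p(x|z,w)=1+\tfrac12\psi_{\lfloor z\rfloor}(x,w).
$$

If $h$ is admissible and $\mathbb E[h(X,W)|Z=z]$ is constant, then $h$ is orthogonal to every $\psi_n$. The cosine products with $j,l\ge0$ form an orthogonal basis of $L^2((0,1)^2)$, so $h$ is a.e. a function of $w$ alone. Thus Assumption 3.4 holds.

The conditions on $X$ in Assumption 3.1 also hold. The density is at most $3/2$, and the term $\cos(\pi x)$ changes the mean of $X$. Finally, if $\mathbb E_{z,w}[\varphi(X)]=0$ for all $z$, then $\psi_0$ and the terms with $l=0$ force every cosine coefficient of $\varphi$ to vanish, so $\varphi=0$ a.e.
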